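\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\cS}{{\cal S}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cB}{{\cal B}}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\KL}{KL}

\title{Approximated Structured Prediction without a Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

This note gives an elementary proof of the main theorem of Hazan and Urtasun's ``Approximated Structured Prediction for Learning Large Scale Graphical Models'' \cite{HUproofs}, which identifies the learning objective of \cite{HU} as the dual of a local entropy program. Instead of obtaining Lagrange multipliers from a duality theorem, we minimize the learning objective and read the optimal beliefs off the minimizer. Only the inequalities of Gibbs and Young, compactness and first derivatives are needed.

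Let $\cS$ be a finite training set of pairs $(x,y)$. A labeling $\hat y$ gives each vertex $v$ of a finite factor graph a label $\hat y_v$ from a finite set. We write $N(\cdot)$ for neighborhoods and $\hat y_\alpha$ for the restriction of $\hat y$ to the neighbors of a factor $\alpha$. The loss, the features and the empirical moments are
$$
e_y(\hat y)=\sum_v e_{y,v}(\hat y_v),\qquad
\Phi(x,\hat y)=\sum_v\phi_v(x,\hat y_v)+\sum_\alpha\phi_\alpha(x,\hat y_\alpha),\qquad
d=\sum_{(x,y)\in\cS}\Phi(x,y).
$$
The vectors $\phi_v,\phi_\alpha\in\mathbb R^n$ collect the local features $\phi_{r,v},\phi_{r,\alpha}$ of \cite{HUproofs}, with absent features set to zero. Fix $C>0$, $1\le p<\infty$ and $1/p+1/q=1$, and put
$$
R(\theta)=\frac Cp\|\theta\|_p^p,\qquad R^*(\zeta)=\frac{C^{1-q}}{q}\|\zeta\|_q^q .
$$
For $p=1$, $R^*(\zeta)$ means $0$ if $\|\zeta\|_\infty\le C$ and $+\infty$ otherwise.

A {\em region} $i$ is a triple $(x,y,v)$ or $(x,y,\alpha)$ with $(x,y)\in\cS$. It has a set $\cY_i$ of local labels, features $\phi_i$, a loss $e_i$ (zero for factors), and a temperature $\tau_i$, equal to $\epsilon c_v$ or $\epsilon c_\alpha$. Let $\cB$ be the set of {\em beliefs} $b=(b_i)$, where $b_i$ is any probability distribution on $\cY_i$, and let $H(b_i)=-\sum_a b_i(a)\ln b_i(a)$. Define
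\begin{gather*}
U(b)=\sum_i\big(\tau_iH(b_i)+b_i^\top e_i\big),\qquad
z(b)=\sum_i\sum_{a\in\cY_i}b_i(a)\phi_i(a)-d,\\
m(b)_{x,y,v\to\alpha}(\hat y_v)=\sum_{\hat y_\alpha\setminus\hat y_v}b_{x,y,\alpha}(\hat y_\alpha)-b_{x,y,v}(\hat y_v).
\end{gather*}
Beliefs are {\em consistent} if $m(b)=0$. The point masses $b^0$ at the training labels satisfy $m(b^0)=0$ and $z(b^0)=0$. The local entropy program is
\begin{equation}
\label{eq:D}
\max_{b\in\cB,\ m(b)=0} D(b),\qquad D(b)=U(b)-R^*(z(b)).
\end{equation}
Hazan and Urtasun define approximated structured prediction as its Lagrange dual, that is, as the minimization over $w=(\lambda,\theta)$ of
\begin{equation}
\label{eq:Q}
Q(w)=\sup_{b\in\cB,\ \zeta\in\mathbb R^n}\Big\{U(b)-R^*(\zeta)+\theta^\top\big(z(b)-\zeta\big)+\lambda^\top m(b)\Big\}.
\end{equation}
Their auxiliary variable is $\zeta+d$. We begin with the two classical inequalities, in the form we use (cf.\ \cite{Rockafellar,WJ}).

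\begin{claim}
\label{claim:basic}
For a real function $s$ on a finite set, let $\smax_\tau(s)=\tau\ln\sum_a\exp(s(a)/\tau)$ if $\tau\ne0$, and $\smax_0(s)=\max_a s(a)$. If $\tau\ge0$, then $\smax_\tau(s)$ is the maximum of $b^\top s+\tau H(b)$ over probability distributions $b$. Moreover,
$$
\inf_\theta\{R(\theta)+\theta^\top\zeta\}=-R^*(\zeta),\qquad
\sup_\zeta\{-R^*(\zeta)-\theta^\top\zeta\}=R(\theta).
$$
\end{claim}
{\bf Proof:} The first statement is clear for $\tau=0$. For $\tau\neq0$, the Gibbs distribution $g(a)\propto\exp(s(a)/\tau)$ satisfies $\smax_\tau(s)=s(a)-\tau\ln g(a)$ for every $a$. Averaging against $b$ gives
\begin{equation}
\label{eq:KL}
\smax_\tau(s)=b^\top s+\tau H(b)+\tau\KL(b\|g),
\end{equation}
where $\KL(b\|g)=\sum_a b(a)\ln(b(a)/g(a))$ vanishes at $b=g$ and is nonnegative because $\ln t\ge1-1/t$.

For $p>1$, Young's inequality says that $R(\theta)+R^*(\zeta)+\theta^\top\zeta\ge0$, with equality when $\zeta_r=-C|\theta_r|^{p-1}\mathrm{sign}(\theta_r)$ for all $r$. This relation can be solved for either vector, which gives both formulas. For $p=1$ they follow coordinatewise from the definition of $R^*$. \eop

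\begin{theorem}[Hazan and Urtasun]
\label{theorem:main}
Let all $\epsilon c_v,\epsilon c_\alpha\ge0$. The dual of (\ref{eq:D}) is the unconstrained minimization of
\begin{align*}
P(\lambda,\theta)={}&\sum_{(x,y)\in\cS,\,v}\epsilon c_v\ln\sum_{\hat y_v}\exp\left(\frac{e_{y,v}(\hat y_v)+\theta^\top\phi_v(x,\hat y_v)-\sum_{\alpha\in N(v)}\lambda_{x,y,v\to\alpha}(\hat y_v)}{\epsilon c_v}\right)\\
&+\sum_{(x,y)\in\cS,\,\alpha}\epsilon c_\alpha\ln\sum_{\hat y_\alpha}\exp\left(\frac{\theta^\top\phi_\alpha(x,\hat y_\alpha)+\sum_{v\in N(\alpha)}\lambda_{x,y,v\to\alpha}(\hat y_v)}{\epsilon c_\alpha}\right)-d^\top\theta+\frac Cp\|\theta\|_p^p,
\end{align*}
where a term of temperature zero means the maximum of its numerator. Precisely, $Q=P$, both programs attain their optima, and the optimal values are equal.\footnote{The statement in \cite{HUproofs} has a minus sign before $\frac Cp\|\theta\|_p^p$. This is a misprint: it makes the objective unbounded below for $p>1$, and the proof there and the gradient in its Lemma 2 both correspond to the plus sign. Nonnegative temperatures are implicit in that proof. Negative ones are treated in Claim \ref{claim:signs} below.}
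\end{theorem}
{\bf Proof:} Let $s_i$ be the numerator belonging to region $i$, so that $P(w)=\sum_i\smax_{\tau_i}(s_i)-d^\top\theta+R(\theta)$. We write one sum in two ways, grouped by regions and grouped by variables:
\begin{align*}
L(b,w)&=\sum_i\big(b_i^\top s_i+\tau_iH(b_i)\big)-d^\top\theta+R(\theta)\\
&=U(b)+\lambda^\top m(b)+\theta^\top z(b)+R(\theta).
\end{align*}
Applying Claim \ref{claim:basic} to the first line and to the second gives, respectively,
\begin{equation}
\label{eq:two}
\max_{b\in\cB}L(b,w)=P(w),\qquad
\inf_w L(b,w)=\begin{cases}D(b)&\text{if }m(b)=0,\\-\infty&\text{otherwise.}\end{cases}
\end{equation}
By the same claim, the supremum over $\zeta$ in (\ref{eq:Q}) is $L(b,w)$. Hence $Q=P$, which is the asserted form of the dual. Also $D(b)\le L(b,w)\le P(w)$ for consistent $b$. It remains to show that equality occurs.

{\em $P$ has a minimizer.} Adding a constant to a message $\lambda_{x,y,v\to\alpha}(\cdot)$ raises the term of $\alpha$ and lowers the term of $v$ by the same amount. So we may require every message to vanish at the training label $y_v$. Consider all such $w$ with $P(w)\le P(0)$. They satisfy $L(b,w)\le P(0)$ for every $b\in\cB$. The choice $b=b^0$ bounds $R(\theta)$, and so bounds $\theta$. Since $U$ and $z$ are bounded on $\cB$, it follows that $\lambda^\top m(b)\le K$, with $K$ independent of $w$ and $b$. Now take the point masses of a labeling with $\hat y_v=a'$, and change $a'$ to $a$ in the single belief $b_{x,y,\alpha}$. Only the pair $v,\alpha$ of this example disagrees, so
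$$
\lambda_{x,y,v\to\alpha}(a)-\lambda_{x,y,v\to\alpha}(a')=\lambda^\top m(b)\le K.
$$
Taking $a'=y_v$, and then $a=y_v$, gives $\|\lambda\|_\infty\le K$. Thus these $w$ form a nonempty compact set, and the continuous function $P$ has a global minimizer $w^*$.

{\em The minimizer closes the gap.} Suppose first that all $\tau_i>0$, and let $b^*$ maximize $L(\cdot,w^*)$ over $\cB$. The difference $P-L(b^*,\cdot)$ is smooth, because $R$ cancels. It is nonnegative and vanishes at $w^*$, so its gradient there is zero. Since $L(b^*,\cdot)$ is convex, for any direction $u$ and $t\downarrow0$ we get
$$
L(b^*,w^*+u)-L(b^*,w^*)\ \ge\ \frac{L(b^*,w^*+tu)-L(b^*,w^*)}{t}\ =\ \frac{P(w^*+tu)-P(w^*)}{t}+o(1).
$$
The last quotient is nonnegative, so $\inf_wL(b^*,w)=L(b^*,w^*)=P(w^*)$. This value is finite. By (\ref{eq:two}), $b^*$ is therefore consistent and $D(b^*)=P(w^*)$.

If some temperatures are zero, add $\delta>0$ to all of them. This raises $U$, and hence $D$ and $P=\max_bL$, by amounts between $0$ and $\delta\sum_i\ln|\cY_i|$. Letting $\delta\to0$ shows that the original optimal values are equal. The maximum in (\ref{eq:D}) is still attained, because the consistent beliefs with $R^*(z(b))<\infty$ form a compact set that contains $b^0$ and on which $D$ is continuous. \eop

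With a single vertex whose labels are the complete labelings, no factors and $c_v=1$, the function $P$ is the exact structured prediction objective. So the same proof gives the exact duality that motivates (\ref{eq:D}), which is Claim 1 of \cite{HUproofs} and has a separate Lagrangian derivation there.

The proof in \cite{HUproofs} evaluates $Q$ from two quoted conjugate pairs. The shortest later derivation we know is that of Chen, Schwing, Yuille and Urtasun (cf.\ \cite{CSYU}, Claim 1), who dualize the marginalization constraints at fixed weights. Our grouping by regions is the same as theirs. See also \cite{Domke}, Theorem 2, as well as \cite{MSJG} for zero temperature and \cite{HSMU} for region graphs. The derivations in \cite{CSYU,Domke,HUproofs} leave the equivalence of the two programs to the general strong duality theorem, whose usual proof goes through a relative interior condition and the nonlinear Farkas lemma, and so through separation of convex sets (cf.\ \cite{HS}, Theorems 3 and 4). The simplification here is the removal of that layer. The two inequalities of Claim \ref{claim:basic} are unchanged, but the formula $P=\max_bL$ now does the remaining work: at point masses it bounds the messages, and at the minimizer it supplies the optimal beliefs.

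The individual devices have precedents. That the gradient of $P$ measures the inconsistency of the beliefs is noted in \cite{HUproofs}, where it is used to analyze the algorithm. Bounds on normalized messages occur in convergence analyses (cf.\ \cite{MJG}). Minimizing a log-sum-exp function in place of separating convex sets is a known way to prove Gordan's theorem (cf.\ \cite{BL}, Section 2.2). Comparing the gradients of two touching functions is the classical envelope argument, and raising the temperature is entropic smoothing (cf.\ \cite{Nesterov}). For exact conditional random fields, duality gaps are expressed through gradients and divergences in \cite{LPL}, Section 2.5.

With a negative temperature the optimal values can differ. For one binary vertex with $\tau=-1$, no factors, and zero loss and features, $\min P=-\ln2$ while $\max D=0$. In this regime the two programs are related through their stationary points (cf.\ \cite{HUproofs}, Claim 3), and the same comparison of gradients proves that relation.

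\begin{claim}
\label{claim:signs}
Let $p>1$ and let the temperatures be nonzero, of arbitrary signs. If $\nabla P(w^*)=0$, then the Gibbs beliefs $b^*_i\propto\exp(s_i/\tau_i)$ at $w^*$ are consistent, form a stationary point of (\ref{eq:D}), and satisfy $D(b^*)=P(w^*)$.
\end{claim}
{\bf Proof:} Let $g(w)$ denote the Gibbs beliefs at $w$. Summing (\ref{eq:KL}) over the regions gives
$$
P(w)-L(b,w)=\sum_i\tau_i\KL\big(b_i\|g_i(w)\big),\qquad b\in\cB .
$$
All entries of $b^*=g(w^*)$ are positive, so each divergence is smooth near $(b^*,w^*)$, where it takes its minimum value $0$. Thus $P-L$ vanishes to first order at this point, whatever the signs of the $\tau_i$.

Varying $w$, we find that the convex function $L(b^*,\cdot)$ has zero gradient at $w^*$, so its minimum is $L(b^*,w^*)=P(w^*)$. The second formula in (\ref{eq:two}) holds for temperatures of any sign, and it shows that $b^*$ is consistent and $D(b^*)=P(w^*)$. Varying $b$, we find that $b^*$ is stationary for $L(\cdot,w^*)$ on $\cB$. On consistent beliefs, $L(\cdot,w^*)-D$ is nonnegative, and at $b^*$ it is differentiable and equal to zero. Hence $b^*$ is also stationary for $D$ on that set. \eop

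\end{document}
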